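# BATCH EXPECTATION-MAXIMIZATION ALGORITHM: $\sqrt K$ PASSES OVER THE DATA FOR $K$ ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each iteration of the Expectation Maximization (EM) algorithm reads all $n$ observations. Incremental versions lower this cost by sampling, and reach an $\epsilon$-stationary point with $O(n+\sqrt n/\epsilon)$ conditional expectations. We show that most E steps of the batch algorithm are redundant. For exponential families with bounded sufficient statistics and an analytic M step, a deterministic interpolation scheme performs $K$ iterations of batch EM, each with a certified error at most $1/K$, in $K^{1/2+o(1)}$ passes over the data. The bound is dimension-free, and any exponent above $1/2$ is attained with a constant polynomial in the conditioning of the model. No algorithm, even randomized and incremental, can improve the exponent $1/2$. An $\epsilon$-stationary point therefore costs $n\,\epsilon^{-1/2-o(1)}$ conditional expectations. When the conditioning is fixed, the same scheme needs only $n\,\mathrm{polylog}(1/\epsilon)$ of them, in every dimension.

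*Index Terms*— Large Scale Learning, Non convex optimization, Expectation Maximization, Control Variate, Kernel interpolation, Oracle complexity.

## 1. INTRODUCTION

EM [1] is the standard method for fitting a latent variable model. When the complete data follow an exponential family, an iteration averages $n$ conditional expectations of a sufficient statistic (the E step) and maps this average to a parameter (the M step). A statistic is $\epsilon$-stationary when one iteration moves it by at most $\sqrt\epsilon$. Descent arguments produce such a point within $O(1/\epsilon)$ iterations (see e.g. [2]), hence with $O(n/\epsilon)$ conditional expectations.

Incremental algorithms [3] aim at the factor $n$. Fast Incremental EM (FIEM) needs $O(n^{2/3}/\epsilon)$ iterations [4]. Gach, Fort and Moulines [5, 6] obtained the alternative bound $O(\sqrt n\,\epsilon^{-3/2})$, and SPIDER-EM [7] uses $O(n+\sqrt n/\epsilon)$ conditional expectations. For general smooth finite sums, this last rate is optimal [8]. With a Lipschitz Hessian and Hessian-vector products, the optimal cost at high accuracy is $n^{3/4}\epsilon^{-7/8}$ up to logarithms [9]. With Lipschitz derivatives of order $p$ and an oracle returning them, it is $n+n\epsilon^{-1/2}(n\epsilon)^{-1/(2p)}$ [10]. None of these rates exploits the fact that an E step is the gradient of a log-Laplace transform.

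Our starting point is the last section of [5], where the control variate of FIEM receives an optimized coefficient. We use many control variates, one for each earlier full E step. In an exponential family, their coefficients can be chosen without reading the data, and the remaining fluctuation has a computable bound. When this bound is small, no observation needs to be sampled. Section 2 describes the resulting algorithm.

Section 3 contains our contribution. The algorithm follows batch EM for $K$ iterations with $K^{1/2+o(1)}$ passes, and this is optimal. It finds an $\epsilon$-stationary point with $n\,\epsilon^{-1/2-o(1)}$ ordinary conditional expectations, which is below every rate quoted above when $\epsilon\le n^{-1-c}$ for some $c>0$. For a fixed conditioning, the number of passes is polylogarithmic. Proofs are in Section 4.

Several ingredients are borrowed. Extrapolation from past iterates is a classical way to accelerate EM [11]. Tabulating an expensive map along a trajectory goes back to [12]. Our acceptance test is the approximate linear dependence test of [13], with the kernel used in [14]. Interpolation across observations, with a cost depending on their dimension, is studied in [15]. In the proofs, Lemma 7 is a volume argument of the kind used for greedy reduced bases [16], and the two local parametrizations adapt determining modes [17] and inertial manifolds [18]. Lemma 9 is a form of Yomdin's theorem [19], proved with polar curves in the spirit of [20] and applied to analytic functions as in [21]. We also use Maurey's sampling argument [22] and a resisting oracle as in [23].

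## 2. EM WITH INTERPOLATED E STEPS

We consider the minimization over $\Theta$ of

$$F(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta)+\mathsf R(\theta),\qquad \mathcal L_i(\theta)=-\log\int_{\mathsf Z}e^{\langle s_i(z),\phi(\theta)\rangle-\psi(\theta)}\mu_i(\mathrm dz).$$

Vector norms are Euclidean. Matrices carry the operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert-Schmidt norm.

**A1** *The measures $\mu_i$ are positive, finite and non zero. The measurable maps $s_i$ take values in a compact convex set $\mathcal S\subset\mathbb R^q$ of diameter at most $1$.*

The value $1$ is a normalization, since a scale factor can be moved from $s_i$ to $\phi$. Let $\mathcal S_a$ be the set of real points at distance less than $a$ from $\mathcal S$.

**A2** *There exist $a\in(0,1]$ and $b\ge1$ with the following properties. For $s\in\mathcal S_a$, the function $\psi+\mathsf R-\langle s,\phi\rangle$ has a unique minimizer $\mathsf T(s)$. The map $\eta=\phi\circ\mathsf T$ extends holomorphically to the points of $\mathbb C^q$ at distance less than $a$ from $\mathcal S$, and $\|D\eta\|\le b$ there.*

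We call $b/a$ the conditioning. In contrast with [5], $\mathsf T$ need not exist on all of $\mathbb R^q$, and $D\eta$ may be singular.

For the mixture $\frac12\mathcal N(\theta,\mathrm I)+\frac12\mathcal N(-\theta,\mathrm I)$ with observations of norm at most $R\ge1/2$, one has $\eta(s)=4R^2s$, so $a=1$ and $b=4R^2$. For general Gaussian mixtures with a non degenerate conjugate penalty, $b/a$ is polynomial in $R$, the size of the model and the inverse weight of the penalty. Since $R^2$ often grows with the dimension, we track the dependence on $b$.

### 2.1. EM paths in the statistic space

Set $A_i(x)=\log\int e^{\langle s_i,x\rangle}\mathrm d\mu_i$ and $A=n^{-1}\sum_iA_i$. The conditional expectation for observation $i$ is $\bar s_i(\theta)=\nabla A_i(\phi(\theta))\in\mathcal S$. A *pass* is one evaluation of $\bar s=n^{-1}\sum_i\bar s_i$. Define

$$g=\bar s\circ\mathsf T=\nabla A\circ\eta,\qquad h(s)=g(s)-s,\qquad V=F\circ\mathsf T .$$

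Batch EM iterates $g$, and $s$ is $\epsilon$-stationary when $\|h(s)\|^2\le\epsilon$. A *$\delta$-path* is a sequence $S^0\in\mathcal S,S^1,\dots,S^K$ such that

$$\|S^{k+1}-g(S^k)\|\le\delta,\qquad 0\le k<K .$$

This is the guarantee that batch EM itself offers when its E step is computed to precision $\delta$. We always assume

$$0<\delta\le\min(1/K,\,a/4),\tag{1}$$

so that $\delta$-paths stay in $\mathcal S_{a/2}$.

### 2.2. A linear representation of the E step

For $\|x\|<1$, let $\mathsf f(x)=(x^{\otimes m})_{m\ge1}$, a point of the Hilbert space $\mathcal H=\bigoplus_{m\ge1}(\mathbb C^q)^{\otimes m}$. For real $x,x'$,

$$\langle\mathsf f(x),\mathsf f(x')\rangle=\frac{\langle x,x'\rangle}{1-\langle x,x'\rangle}.\tag{2}$$

**Proposition 1** *Assume A1. For every $\eta_0\in\mathbb R^q$ there is a linear map $G:\mathcal H\to\mathbb C^q$ with $\|G\|_{\rm HS}\le7$ such that, for real $x$ with $\|x\|<1$,*
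$$\nabla A(\eta_0+x)=\nabla A(\eta_0)+G\,\mathsf f(x).$$

The map $G$ depends on the data and is never computed.

### 2.3. The algorithm

Algorithm 1 divides the iterations into *rounds*, in each of which the path has length at most $1/4$. The first index of the current round is $k_0$, and $\mathcal D$ lists the later indices of the round at which a pass was made.

> **Data:** $K$, $\delta$, $S^0\in\mathcal S$. **Result:** $S^1,\dots,S^K$.
>
> For $k=0,\dots,K-1$:
>
> 1. Compute $\eta_k=\phi\circ\mathsf T(S^k)$.
> 2. If $k=0$ or $\sum_{j=k_0}^{k-1}(\|S^{j+1}-S^j\|+\|\eta_{j+1}-\eta_j\|)>1/4$, open a round: set $k_0=k$ and $\mathcal D=\emptyset$, compute $S^{k+1}=g(S^k)$ by a pass, and go to the next $k$.
> 3. Set $x_k=\eta_k-\eta_{k_0}$. Find real $(\lambda_j)$ minimizing $\|\mathsf f(x_k)-\sum_{j\in\mathcal D}\lambda_j\mathsf f(x_j)\|$, and call the minimum $\sigma_k$.
> 4. If $\sigma_k\le\delta/7$, set $S^{k+1}=S^{k_0+1}+\sum_{j\in\mathcal D}\lambda_j(S^{j+1}-S^{k_0+1})$.
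> 5. Otherwise compute $S^{k+1}=g(S^k)$ by a pass and add $k$ to $\mathcal D$.
>
> **Algorithm 1:** EM with interpolated E steps

Let $G$ be given by Proposition 1 at $\eta_{k_0}$. Whichever line produces $S^{k+1}$, there is $\hat{\mathsf f}_k\in\mathcal H$ with

$$S^{k+1}=S^{k_0+1}+G\,\hat{\mathsf f}_k,\qquad\|\hat{\mathsf f}_k-\mathsf f(\eta_k-\eta_{k_0})\|\le\delta/7.\tag{3}$$

Hence **the output is a $\delta$-path**. The algorithm uses neither $a$ nor $b$, and never makes more passes than batch EM. By (2), Lines 3 and 4 cost $O(q|\mathcal D|+|\mathcal D|^2)$ operations with an updated Cholesky factorization. Nothing is stored per observation.

To see the link with [5], put $\theta_j=\mathsf T(S^j)$ and $\lambda_{k_0}=1-\sum_{j\in\mathcal D}\lambda_j$. For a uniform index $I$,
$$\bar s_I(\theta_k)+\sum_{j\in\mathcal D\cup\{k_0\}}\lambda_j\big(\bar s(\theta_j)-\bar s_I(\theta_j)\big)$$
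is a control variate estimator of $\bar s(\theta_k)$. By Proposition 1 applied to a single observation, the part depending on $I$ has norm at most $7\sigma_k$. Line 4 discards that part.

## 3. NON ASYMPTOTIC BOUNDS ON THE NUMBER OF PASSES

Set $\Lambda=\lceil\log_2(100/\delta)\rceil\ge9$. The letters $C,C_0,C_1$ denote quantities of the form $(2b/a)^c$, where $c>0$ is universal. The values of $C$ and $c$ may change from line to line. They never depend on $n$, on the dimensions or on the data.

**Theorem 2** *Assume A1, A2 and (1). Algorithm 1 has at most $C\sqrt K$ rounds. For every integer $p\ge1$, each round contains at most*
$$C\,\Lambda\,(5b\Lambda)^p\,\delta^{-1/p}$$
*passes.*

With $\delta=1/K$, the total is $K^{1/2+1/p}$ times a polynomial in $b/a$ and $\log K$. Optimizing over $p$ bounds the total by

$$C\Lambda^2\sqrt K\,\exp\Big(2\sqrt{\log(1/\delta)\,\log(5b\Lambda)}\Big).$$

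This is $K^{1/2+o(1)}$ whenever $b/a=K^{o(1)}$ and $1/\delta$ is polynomial in $K$. In that regime $|\mathcal D|=K^{o(1)}$ as well.

When the conditioning is fixed, the same algorithm does exponentially better.

**Theorem 3** *Assume A1, A2 and (1). Algorithm 1 has at most $e^C\Lambda^{4b+4}$ rounds, and each round contains at most $C\Lambda^{12b+5}$ passes.*

For a fixed $q$, a polylogarithmic bound could be obtained by interpolating $g$ on a grid, with an exponent growing with $q$. Theorem 3 is uniform in $q$. It requires no identifiability, no nondegeneracy of the fixed points and no condition on $S^0$.

**Corollary 4** *Assume A1 and A2, and let $\epsilon\in(0,1)$. Run Algorithm 1 with $K=\lceil C/\epsilon\rceil$ and $\delta=1/K$. Return the point $s=S^k$ minimizing $\|S^{k+1}-S^k\|$. Then $\|h(s)\|^2\le\epsilon$ and $V(s)\le V(S^0)+\epsilon$. As $\epsilon\to0$, the number of conditional expectations is*

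- *at most $n\,\epsilon^{-1/2-o(1)}$ if $b/a=\epsilon^{-o(1)}$;*
- *$O\big(n\log^{16b+9}(1/\epsilon)\big)$ if $a$ and $b$ are fixed.*

The next result shows that the square root cannot be improved once $b$ is logarithmic. The algorithms considered know $\mathcal S,\phi,\psi,\mathsf R$ and $S^0$. They must succeed on every model satisfying A1 and A2 with the stated constants, in every dimension.

**Theorem 5** *There is a universal $c_0$ such that the following holds for all large enough $K$ and $1/\epsilon$.*

*(i) Let $n\le K$, $a=1$ and $b=c_0\log K$. A randomized algorithm which reads the data through calls $(i,\theta)\mapsto\bar s_i(\theta)$, and returns a $(1/K)$-path $S^0,\dots,S^K$ with probability at least $1/2$, needs at least $n\sqrt K/(\log K)^{c_0}$ calls in the worst case.*

*(ii) Let $a=1$ and $b=c_0\log(1/\epsilon)$. A deterministic algorithm which reads the data through passes, and returns an $\epsilon$-stationary $s$ with $V(s)\le V(S^0)+1$, needs at least $\epsilon^{-1/2}/(c_0\log(1/\epsilon))$ passes in the worst case.*

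Thus, for $n\le K$, $b\ge c_0\log K$ and $b/a=K^{o(1)}$, the optimal cost of following batch EM to precision $1/K$ is $nK^{1/2\pm o(1)}$ conditional expectations. In particular, Theorem 3 cannot hold with a polynomial dependence on $b$.

Part (ii) leaves open whether randomized incremental methods can find a stationary point faster. All our bounds are for exact arithmetic. Their constants are large, and we make no claim about numerical performance.

## 4. PROOFS

### 4.1. Representation, regularity and descent

*Proof of Proposition 1.* Fix $i$, draw $z$ from the law proportional to $e^{\langle s_i,\eta_0\rangle}\mu_i$, and put $Y=s_i(z)-\nabla A_i(\eta_0)$. Then $\mathbb EY=0$, $\|Y\|\le1$, and
$$\nabla A_i(\eta_0+x)-\nabla A_i(\eta_0)=\mathbb E[Ye^{\langle Y,x\rangle}]\,/\,\mathbb E[e^{\langle Y,x\rangle}].$$
Give a series $\sum_mG_mx^{\otimes m}$ the weight $\sum_m\|G_m\|_{\rm HS}$. Weights are submultiplicative, because $\|G\otimes G'\|_{\rm HS}=\|G\|_{\rm HS}\|G'\|_{\rm HS}$.

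The numerator has no constant term and has weight at most $e-1$. The denominator is $1$ plus a series of weight at most $e-2<1$. Expanding its inverse as a geometric series, the quotient has no constant term and has weight at most $(e-1)/(3-e)<7$. The weight bounds the Hilbert-Schmidt norm of $(G_m)_{m\ge1}$. It remains to average over $i$. ∎

**The objective.** The function $\Phi(s)=\max_\theta\{\langle s,\phi\rangle-\psi-\mathsf R\}$ is convex on $\mathcal S_a$ and has the continuous subgradient $\eta$. So $\nabla\Phi=\eta$, and $B=D\eta$ is symmetric positive semidefinite. Moreover
$$V(s)=\langle s,\eta(s)\rangle-\Phi(s)-A(\eta(s)),\qquad\nabla V=-Bh .$$
In particular, the oscillation of $V$ on $\mathcal S_{a/2}$ is at most $3b$.

**Local regularity.** Let $s_*\in\mathcal S_{a/2}$ and $\rho=a/(16b)$. On the complex ball of center $s_*$ and radius $2\rho$, we have $\|\eta-\eta(s_*)\|\le1/8$. By Proposition 1, $g$ and $V$ extend holomorphically to this ball, with $\|h\|\le3$.

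If $s_*$ is an iterate of the round opened at $k_0$, the map $\varphi(s)=\mathsf f(\eta(s)-\eta_{k_0})$ is also holomorphic there, with
$$\|\varphi\|\le1,\qquad g=S^{k_0+1}+G\varphi .\tag{4}$$
By Cauchy's estimates, the first two derivatives of $g$, $V$ and $\varphi$ are bounded by $C$ on the ball of radius $\rho$.

**Few directions fail to contract.** Put $\Sigma=\nabla^2A(\eta(s_*))$ and $J=Dg(s_*)=\Sigma B(s_*)$. The matrix $\Sigma$ is an average of conditional covariances, so A1 gives $\operatorname{tr}\Sigma\le1$.

Let $\Pi$ be the orthogonal projection on the eigenvectors of $\Sigma$ with eigenvalue above $1/(4b)$. Then $\operatorname{rank}\Pi\le4b$ and $\|(\mathrm I-\Pi)J\|\le1/4$. Hence, for some $\alpha_0=1/C\le\rho$,
$$\Gamma(y)=(\mathrm I-\Pi)\big(g(s_*+y)-s_*\big)\ \text{ is $\tfrac12$-Lipschitz on }\{y\in\mathbb C^q:\|y\|\le\alpha_0\}.\tag{5}$$

**Lemma 6** *Under (1), every $\delta$-path satisfies, for $0\le k<l\le K$,*
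$$\frac18\sum_{j=k+1}^l\|h(S^j)\|^2\le V(S^k)-V(S^l)+C\delta .\tag{6}$$

*Proof.* Let $s=S^k$, $s^+=g(s)$, $\eta=\eta(s)$ and $\eta^+=\eta(s^+)$. Then
$$V(s)-V(s^+)=\big[\Phi(s^+)-\Phi(s)-\langle\eta,s^+-s\rangle\big]+\big[A(\eta^+)-A(\eta)-\langle\nabla A(\eta),\eta^+-\eta\rangle\big].$$
The first bracket is nonnegative. Since $0\preceq\nabla^2A\preceq\mathrm I$ on $\mathbb R^q$, the second is at least $\frac12\|\nabla A(\eta^+)-\nabla A(\eta)\|^2=\frac12\|h(s^+)\|^2$.

Next, $\|S^{k+1}-s^+\|\le\delta$ gives
$$V(S^{k+1})\le V(s^+)+b\delta\|h(s^+)\|+C\delta^2,\qquad\|h(S^{k+1})\|^2\le2\|h(s^+)\|^2+C\delta^2 .$$
Thus $V(S^{k+1})\le V(S^k)-\frac18\|h(S^{k+1})\|^2+C\delta^2$. Sum these inequalities and use $K\delta\le1$. ∎

The right side of (6) is at most $C$. Every completed round uses a length of at least $1/4$ in Line 2, so
$$\#\{\text{rounds}\}\le C\Big(1+\sum_{k<K}\|h(S^k)\|\Big)\le C\sqrt K .\tag{7}$$

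Lemma 6 also gives $\min_{k<K}\|h(S^k)\|^2\le C/K$ and $V(S^k)\le V(S^0)+C\delta$. Since $\|S^{k+1}-S^k\|$ is within $\delta$ of $\|h(S^k)\|$, Corollary 4 follows from Theorems 2 and 3.

### 4.2. From a local parametrization to a number of passes

**Lemma 7** *Let $0<\sigma\le1/2$, and let $v_1,\dots,v_M$ lie in the unit ball of a Hilbert space. Suppose that each is at distance more than $\sigma$ from the span of its predecessors, and that all are within $\sigma/4$ of a subspace of dimension $d$. Then $M\le4d\log_2(1/\sigma)$.*

*Proof.* We may assume $d\ge1$ and $M\ge2d$. The Gram determinant exceeds $\sigma^{2M}$. The $d$ largest eigenvalues of the Gram matrix sum to at most $M$, and the others to at most $M\sigma^2/16$. By the arithmetic-geometric mean inequality,
$$\sigma^{2M}\le(M/d)^d(\sigma^2/8)^{M-d}.$$
Since $(M/d)^d\le2^M$ and $8^{M-d}\ge2^{3M/2}$, we get $2^{M/2}\le\sigma^{-2d}$. ∎

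Given $\beta\le1/2$, cut a round into consecutive *segments*. A new segment starts whenever an iterate is farther than $\beta$ from the first iterate $s_*$ of the current one. There are at most $1/\beta$ segments.

If $\delta>\beta$, the whole round has at most $K<1/\beta$ iterations, which is within the bounds proved below. So we assume $\delta\le\beta$. A segment with one index contains at most one pass. In any other segment, writing $y_k=S^k-s_*$,
$$\|y_k\|\le\beta,\qquad\|h(s_*)\|\le2\beta .$$

**Lemma 8** *There is $C_0$ with the following property. Let $H\ge1$, $\beta\le\alpha\le1/(C_0H)$ and $\vartheta\le1/2$, and let $p$ be an integer with $\vartheta^p\le\delta/100$. Let $X$ be a holomorphic map from the open unit ball of an $r$-dimensional complex normed space to $\{\|y\|\le\alpha\}$. Suppose that, for all but $m_0$ indices $k$ of a segment, there is $u_k$ with*
$$\|u_k\|\le\vartheta,\qquad\|y_k-X(u_k)\|\le H\delta .$$
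*Then the segment contains at most $m_0+C\Lambda\big(\binom{r+p}{p}+H^2\big)$ passes.*

The error $H\delta$ exceeds the acceptance threshold $\delta/7$, so interpolation errors could by themselves trigger passes. The proof excludes this by showing that, one iteration later, these errors lie close to a subspace of small dimension.

*Proof.* Put $Y=g(s_*+X)$. Then $\|Y-s_*\|\le C\alpha\le\rho$ if $C_0$ is large. Let $k$ be a non exceptional index such that $k+1$ is in the segment. By (3) and (4),
$$S^{k+1}-Y(u_k)=Gw_k,\qquad w_k=\hat{\mathsf f}_k-\varphi(s_*+X(u_k)),\qquad\|w_k\|\le CH\delta .$$
Consequently
$$\varphi(S^{k+1})=\varphi(Y(u_k))+D\varphi(s_*)Gw_k+R_k,\qquad\|R_k\|\le C\alpha H\delta .$$
We treat the three terms in turn.

- The map $\varphi\circ Y$ is holomorphic and bounded by $1$ on the unit ball. At $u_k$, its Taylor polynomial of degree $p$ has error at most $\vartheta^{p+1}/(1-\vartheta)\le\delta/100$. This polynomial takes values in a fixed space of dimension at most $\binom{r+p}p$.
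- We have $\|D\varphi(s_*)G\|_{\rm HS}\le C$, so the $j$-th singular value of this operator is at most $C/\sqrt j$. The second term is therefore within $\delta/100$ of a fixed space of dimension at most $CH^2$.
- If $C_0$ is large, $\|R_k\|\le\delta/100$.

All these vectors $\varphi(S^{k+1})$ are thus within $\delta/28$ of one space of dimension at most $\binom{r+p}p+CH^2$. Each one that triggers a pass is farther than $\delta/7$ from the span of those that did so earlier. Lemma 7 with $\sigma=\delta/7$ bounds their number. At most $m_0+1$ indices of the segment have been left out. ∎

### 4.3. Proof of Theorem 2

We parametrize an iterate by the recent history of its projections under $\Pi$. Take
$$H=3,\quad\alpha=\min\{\alpha_0,1/(3C_0)\},\quad\vartheta=\min\{1/2,(\delta/100)^{1/p}\},\quad\beta=\vartheta\alpha/4 .$$
Consider $u=(u^0,\dots,u^\Lambda)$, with entries in the complexified range of $\Pi$ and with the norm $4\max_t\|u^t\|/\alpha$. The dimension $r$ of this space satisfies $r+1\le4b(\Lambda+1)+1\le5b\Lambda$. On its unit ball, define
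$$X_0=u^0,\qquad X_{t+1}=u^{t+1}+\Gamma(X_t),\qquad X=X_\Lambda .$$
By (5) and induction, $\|X_{t+1}\|\le\alpha/4+2\beta+\alpha/2\le\alpha$. So $X$ is well defined and holomorphic.

Let $k$ be an index of the segment other than its first $\Lambda$ ones, and choose $u^t=\Pi y_{k-\Lambda+t}$. This point has norm at most $\vartheta$. Along a $\delta$-path,
$$\|y_{j+1}-\Pi y_{j+1}-\Gamma(y_j)\|\le\delta .$$
So $d_t=\|y_{k-\Lambda+t}-X_t\|$ satisfies $d_0\le1$ and $d_{t+1}\le d_t/2+\delta$, whence $d_\Lambda\le3\delta$.

Lemma 8 and $\binom{r+p}p\le(r+1)^p$ give at most $C\Lambda(5b\Lambda)^p$ passes per segment. A round has at most $1/\beta\le C\delta^{-1/p}$ segments. Together with (7), this proves the theorem. ∎

### 4.4. Proof of Theorem 3: the passes in a round

We now build a parametrization with at most $3b$ variables. Put $\bar m=\Lambda^{\lfloor3b\rfloor+1}$. Consider a segment, with $\beta$ specified below, and write $B=B(s_*)$.

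**A spectral gap.** The matrix $M=B^{1/2}\Sigma B^{1/2}$ is positive semidefinite with trace at most $b$. So at most $3b$ of its eigenvalues $\nu$ satisfy $|\log\nu|\le1$. Hence there is $m\in\{\Lambda,\Lambda^2,\dots,\bar m\}$ such that no eigenvalue satisfies $1/m<|\log\nu|\le\omega$, where $\omega=\Lambda/m\le1$. Call $\nu$ central if $|\log\nu|\le1/m$, stable if $\nu<e^{-\omega}$, and unstable if $\nu>e^\omega$.

For each class $\bullet\in\{c,s,u\}$, set
$$J_\bullet^t=\Sigma B^{1/2}M^{t-1}\mathbf 1_\bullet(M)B^{1/2},$$
where powers of $M$ are taken on the eigenspaces of the class. We use this formula for all $t\in\mathbb Z$ in the central and unstable cases, and for $t\ge1$ in the stable case. Put $J_s^0=\mathrm I-J_c^0-J_u^0$.

The $J^0_\bullet$ are complementary projections commuting with $J$, and $J_\bullet^t$ is the $t$-th power of $J$ on the corresponding range. The formula gives $\operatorname{rank}J_c^0\le3b$ and
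$$\|J_c^t\|\le C\quad(|t|\le m),\qquad\|J_s^t\|+\|J_u^{-t}\|\le Ce^{-\omega t}\quad(t\ge0).$$

**Variation of constants.** Let $k$ be at least $m$ indices away from both ends of the segment, and shift time so that $k=0$. Put $\mathcal N(y)=g(s_*+y)-s_*-Jy$. Then $y_{t+1}=Jy_t+\mathcal N(y_t)+\zeta_t$ with $\|\zeta_t\|\le\delta$.

Solve the stable part forward from $-m$, the unstable part backward from $m$, and the central part from $0$. For $|t|\le m$ this gives
$$y_t=J_c^ty_0+\big(J_s^{t+m}y_{-m}+J_u^{t-m}y_m\big)+\sum_{j=-m}^{m-1}\mathcal G_{tj}\big(\mathcal N(y_j)+\zeta_j\big),\tag{8}$$
where
$$\mathcal G_{tj}=\mathbf 1_{j<t}J_s^{t-1-j}-\mathbf 1_{j\ge t}J_u^{t-1-j}+(\mathbf 1_{0\le j<t}-\mathbf 1_{t\le j<0})J_c^{t-1-j}.$$

There is $C_1\ge1/\rho$, independent of the segment and of $\beta$, such that:

- $\|J_c^t\|\le C_1$ for $|t|\le m$;
- $\|\mathcal G_{tj}\|\le C_1\min(1,e^{\omega(|t|-|j|)})$, since central terms occur only when $|j|\le|t|$;
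- the boundary term $J_s^{t+m}y_{-m}+J_u^{t-m}y_m$ has norm at most $C_1\delta e^{\omega|t|}$, since $e^{-\omega m}\le\delta$;
- $\mathcal N$ is $C_1\alpha$-Lipschitz on the complex ball of radius $\alpha$, for every $\alpha\le\rho$.

Choose
$$H=8C_1\bar m,\qquad\alpha=\frac1{8C_0C_1^2\bar m},\qquad\beta=\frac{\alpha}{16C_1^2\bar m}.$$

**The parametrization.** For $u$ in the complexified range of $J_c^0$ with $\|u\|<\alpha/(4C_1)$, consider the system
$$X_t=J_c^tu+\sum_j\mathcal G_{tj}\,\mathcal N(X_j),\qquad|t|\le m .\tag{9}$$
On $\{\max_t\|X_t\|\le\alpha\}$, the right side has Lipschitz constant at most $2mC_1^2\alpha\le1/4$. Since $\|\mathcal N(0)\|\le2\beta$, its norm is at most $\alpha/4+4mC_1\beta+\alpha/4\le\alpha$. So (9) has a unique solution in this set. The solution is holomorphic in $u$, as a uniform limit of Picard iterates.

Take $u=J_c^0y_0$, whose norm is at most half the admissible radius. Let $d=\max_te^{-\omega|t|}\|y_t-X_t\|$. Subtracting (9) from (8) gives
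$$d\le C_1\delta+d/4+2mC_1\delta .$$
Therefore $\|y_0-X_0(u)\|\le H\delta$.

Apply Lemma 8 to $X_0$ with $r\le3b$, $\vartheta=1/2$, $p=\Lambda$ and $m_0=2\bar m$. Since $\binom{r+p}{p}\le(\Lambda+1)^{3b}$, each segment contains at most $C\Lambda^{6b+3}$ passes. There are at most $1/\beta\le C\Lambda^{6b+2}$ segments in a round. ∎

### 4.5. Proof of Theorem 3: the number of rounds

**Lemma 9** *Let $P$ be a real polynomial on $\mathbb R^r$ of degree at most $D$, where $D\ge2$, and let $\tau>0$. The set*
$$\mathcal V=\{P(u):\|u\|\le1,\ \|\nabla P(u)\|\le\tau\}$$
*is covered by $12(r+2)(2D)^{r+3}$ intervals of length $\tau$.*

*Proof.* By scaling, take $\tau=1$. For $x=(u,v,w)\in\mathbb R^{r+2}$, put $Q(x)=P(u)+v$ and $\Xi(x)=\|x\|^2+\|\nabla P(u)\|^2$. Choose a regular value $t\in(3,4)$ of $\Xi$, and let $\mathcal M=\{\Xi=t\}$.

On this compact hypersurface, $\|x\|\le2$ and $\|\nabla Q\|\le3$. A suitable choice of $w$ shows that $Q(\mathcal M)\supset\mathcal V+[-1,1]$. So the Lebesgue measure of $Q(\mathcal M)$ bounds the number of intervals $[j,j+1]$, $j\in\mathbb Z$, that meet $\mathcal V$.

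Let $\ell$ be a regular value of the map $(x,\lambda,\lambda')\mapsto\lambda\nabla Q+\lambda'\nabla\Xi$ on $\mathcal M\times\mathbb R^2$. Its preimage $\mathcal C$ is a smooth curve in $\mathbb R^{r+4}$, defined by $r+3$ equations of degree at most $2D$ with independent differentials.

By Sard's theorem, almost every point of $Q(\mathcal M)$ is a regular value of $Q|_{\mathcal M}$. On the corresponding level set, a maximizer of $\langle\ell,x\rangle$ lifts to $\mathcal C$ by the Lagrange multiplier rule. Thus
$$\operatorname{Leb}Q(\mathcal M)\le\int_{\mathcal C}|\mathrm dQ|\le3\sum_{j=1}^{r+2}\int_{-2}^2\#\big(\mathcal C\cap\{x_j=y\}\big)\,\mathrm dy .$$
For almost every $y$, these intersection points are nondegenerate. Bézout's theorem bounds their number by $(2D)^{r+3}$. ∎

**Lemma 10** *For $\tau\ge\delta$, let $E_\tau=\{s\in\mathcal S_{a/2}:\|h(s)\|\le\tau\}$. Then $V(E_\tau)$ is covered by $e^C\Lambda^{4b+3}$ intervals of length $\tau$.*

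*Proof.* Put $\beta=\alpha_0/16$. Since $V$ has oscillation at most $3b$, we may assume $\tau\le\beta/4$.

*A finite net.* Consider points of $E_\tau$ at mutual distances greater than $\beta$. Their images under $g$ are at mutual distances greater than $\beta/2$.

Let $\mathbb P_s$ be the law of $s_I(z)$, where $I$ is uniform and $z$ follows the posterior of observation $I$ at $\mathsf T(s)$. Its mean is $g(s)$. Since $\|\eta(s)-\eta(s')\|\le2b$, A1 gives $\mathbb P_s\le e^{2b}\,\mathbb P_{s'}$.

By Chebyshev's inequality, the average of $l=\lceil32/\beta^2\rceil$ independent draws from $\mathbb P_s$ is within $\beta/4$ of $g(s)$ with probability at least $1/2$. For our separated points, these events are disjoint. Each has probability at least $e^{-2bl}/2$ under one fixed law $\mathbb P_{s'}^{\otimes l}$. So there are at most $2e^{2bl}\le e^C$ such points, and $E_\tau$ is covered by $e^C$ closed balls of radius $\beta$ centered in $E_\tau$.

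*Reduction to at most $4b$ variables.* Let $s_*$ be one of these centers. Take $u$ in the complexified range of $\Pi$ with $\|u\|<\alpha_0/4$. By (5), the equation $X=u+\Gamma(X)$ has a unique solution $X(u)$ of norm at most $\alpha_0$. This solution is holomorphic, $2$-Lipschitz, and real for real $u$. Put $U(u)=V(s_*+X(u))-V(s_*)$, so that $|U|\le C$.

Let $s=s_*+y\in E_\tau$ with $\|y\|\le\beta$, and let $u=\Pi y$. Since $y=u+\Gamma(y)-(\mathrm I-\Pi)h(s)$, we have $\|y-X(u)\|\le2\tau$. As $\|\nabla V(s)\|\le b\tau$, it follows that
$$|V(s)-V(s_*)-U(u)|\le C\tau,\qquad\|\nabla U(u)\|\le C\tau .$$

By Cauchy's estimates, the Taylor polynomial of $U$ of degree $\Lambda$ approximates $U$ and its gradient within $C2^{-\Lambda}\le C\tau$ on $\{\|u\|\le\beta\}$. Apply Lemma 9 to this polynomial, with $r\le4b$ and threshold $C\tau$. Enlarge the resulting intervals by $C\tau$, subdivide them, and sum over the centers. ∎

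Fix $\tau=2^{1-j}\ge\delta$, with $j\ge0$, and one interval from Lemma 10. Consider the indices $k$ such that $\tau/2<\|h(S^k)\|\le\tau$ and $V(S^k)$ belongs to this interval. If there are $N$ of them, applying (6) between the first and the last gives
$$(N-1)\tau^2/32\le\tau+C\delta .$$
So these indices contribute at most $N\tau\le C$ to $\sum_{k<K}\|h(S^k)\|$.

There are at most $\Lambda$ values of $\tau$, and the remaining indices contribute at most $K\delta\le1$. Hence $\sum_{k<K}\|h(S^k)\|\le e^C\Lambda^{4b+4}$. The first inequality of (7) completes the proof of Theorem 3. ∎

### 4.6. Proof of Theorem 5

The hard model has a long ridge, folded inside a bounded ball, along which the likelihood increases slowly.

**The model.** Fix a smooth non zero function $\chi_0$ supported in $[0,1]$, with $\int\chi_0=0$ and $|\chi_0|\le1/12$. For a large integer $N$, put $\chi(x)=e^{x/N}\chi_0(x)$. Index coordinates by $x\in N^{-2}\mathbb Z\cap[0,N+1]$, and define
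$$z(t)_x=N^{-1}\chi(x-t),\qquad t\in[0,N].$$
Then $\|z(t)\|\le1/4$, $\|z'(t)\|=O(1)$, and $\|z(0)\|$ is bounded below. Here and below, implied constants are universal. Also $z(t)\perp z(u)$ when $|t-u|\ge1$, and
$$(\partial_t+\partial_u)\langle z(t),z(u)\rangle=O(N^{-2}).\tag{10}$$
Indeed, the left side is a Riemann sum for $-\int\partial_x[\chi(x-t)\chi(x-u)]\,\mathrm dx=0$.

The latent space is $[0,N]\cup\{\star\}$, with measure $e^{t/N}\mathrm dt$ on the interval and mass $e$ at $\star$. The statistic is $z(t)$ on the interval. The vector $z(\star)$ is the restriction of $-e^{-1}\int_0^Nz(t)e^{t/N}\mathrm dt$ to the coordinates $x>N$, so $\|z(\star)\|\le1/4$.

Take identical observations, $\phi(\theta)=\theta$ and $\psi+\mathsf R=\|\theta\|^2/(2b)$. Let $\mathcal S$ be the centered ball of radius $1/2$, and $S^0=z(0)$. Then $\eta(s)=bs$, so A1 and A2 hold with $a=1$. Writing $\mathcal Z(s)=e^{A(bs)}$, we have
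$$V(s)=b\|s\|^2/2-\log\mathcal Z(s).$$

On an interval of $t$ of length bounded below, $\langle z(0),z(t)\rangle\ge\frac34\|z(0)\|^2$. Hence $-V(S^0)\ge b\|z(0)\|^2/4-O(1)$. Choosing $b=c_1\log N$ with $c_1$ large, we obtain
$$V(s)\le V(S^0)+1\ \Longrightarrow\ \mathcal Z(s)\ge N^2 .\tag{11}$$

**No stationary point before the end of the ridge.** We claim that
$$V(s)\le V(S^0)+1\ \text{ and }\max_{t\in\{N,\star\}}b\langle s,z(t)\rangle\le1\quad\Longrightarrow\quad\|h(s)\|\ge\frac{c}{N\log N}.\tag{12}$$

Let $\pi(t)=e^{b\langle s,z(t)\rangle+t/N}/\mathcal Z(s)$, and let $\pi_\star$ be the posterior mass of $\star$. By (11), both $\pi(N)$ and $\pi_\star$ are at most $e^2/N^2$. Put $w=\int_0^Nz'(t)\pi(t)\,\mathrm dt$, so that $\|w\|=O(1)$. Integrating $\pi'$ gives
$$b\langle s,w\rangle=\pi(N)-\pi(0)-(1-\pi_\star)/N\le-1/N+O(N^{-2}).$$
On the other hand, symmetrization in $(t,u)$ and (10) give
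$$\langle g(s),w\rangle=\iint\langle z(t),z'(u)\rangle\pi(t)\pi(u)\,\mathrm dt\,\mathrm du+\pi_\star\langle z(\star),w\rangle=O(N^{-2}).$$
So $\langle h(s),w\rangle\ge1/(bN)-O(N^{-2})$, which proves (12).

**Part (ii).** Let $E_j$ be the space of vectors vanishing at all $x>j$. For integers $1\le j\le N-1$,
$$\theta\in E_j\ \Longrightarrow\ \bar s(\theta)\in E_{j+1}.$$
Indeed, for $x>j+1$, only latent values whose statistic is orthogonal to $\theta$ contribute to $\bar s(\theta)_x$. This coordinate is thus proportional to $\int_0^Nz(t)_xe^{t/N}\mathrm dt+e\,z(\star)_x$. That expression vanishes for $x\le N$ because $\int\chi_0=0$, and for $x>N$ by the definition of $z(\star)$.

Replace $z$ by $Oz$, where $O$ is a linear isometry into a space of sufficiently large dimension. A pass at $\theta$ then returns $O\bar s(O^\top\theta)$. Given a deterministic algorithm making $N-1$ passes, choose the columns of $O$ as follows.

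- Fix the columns with $x\le1$ at the start. They determine $S^0$.
- When the $j$-th query is made, choose the columns with $j<x\le j+1$ orthogonal to all columns and queries so far.
- Choose the last columns orthogonal to all previous columns, all queries and the output $s$.

The $j$-th query then satisfies $O^\top\theta\in E_j$, so its answer involves only columns already fixed. Moreover $O^\top s\in E_N$.

In the embedded model, the residual at $s$ is at least $\|h(O^\top s)\|$, and the objective is at least $V(O^\top s)$. By (12), the algorithm fails if $\sqrt\epsilon<c/(N\log N)$. Taking the largest such $N$ proves (ii).

**Part (i).** Take $N=\lfloor\sqrt K/(\log K)^{c_2}\rfloor$ with $c_2$ large, and consider any $(1/K)$-path of the original model. The constant $C$ is now at most a power of $\log N$. By Lemma 6, the whole path satisfies $V\le V(S^0)+1$, and some $S^k$ with $k\ge1$ violates the conclusion of (12).

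*The path visits the whole ridge.* Let $M_k(j)$ be the posterior mass of $[j,N]\cup\{\star\}$ at $S^k$. By (11), $M_0(1)\le e/N$. Suppose that $j\le N-1$ and $M_k(j)\le1/b$. Orthogonality then gives
$$b\langle S^{k+1},z(t)\rangle\le1\qquad\text{for }t\in[j+1,N]\cup\{\star\},$$
and hence $M_{k+1}(j+1)\le e^2/N$.

With (12), this shows that $M_k(N-1)>1/b$ for some $k<K$. So, for each $j=1,\dots,N-1$, there is a first index $k_j\in[1,K)$ with $M_{k_j}(j)>1/b$. It satisfies $M_{k_j}(j+1)\le e^2/N$.

Let $v_j\in\mathbb R^N$ list the posterior masses at $S^{k_j}$ of the cells $[l,l+1)$, $0\le l<N$. Let $\tilde v_j$ keep only the entries $l\le j$, so that $\|v_j-\tilde v_j\|\le e^2/N$. Entry $j$ of $\tilde v_j$ exceeds $\sigma=1/(2b)$. Thus $\tilde v_j$ is farther than $\sigma$ from the span of its predecessors.

*Adding the observations.* Append to the statistic of observation $i$ one coordinate, equal to $\xi_{il}$ on the cell $[l,l+1)$ and to $0$ elsewhere. Take $\phi(\theta)=(\theta,0)$ and start at $(z(0),0)$. The first block of any $(1/K)$-path of this model is a $(1/K)$-path of the original one.

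Draw the $\xi_{il}$ independently from $\mathcal N(0,\varsigma^2)$, with $\varsigma=c/\sqrt{\log(nN)}$. With probability at least $0.9$, they all lie in $[-1/4,1/4]$, and A1 holds.

A call for observation $i$ reveals one linear form of the vector $\xi_i$. Let $L_i$ be the span of the forms revealed for $i$. Condition on all answers and on the randomness of the algorithm. The output is then fixed, and the $\xi_i$ are independent Gaussian vectors whose covariances are $\varsigma^2$ times the projections on $L_i^\perp$.

Suppose that at most $n(N-1)/(8\log_2(2b))$ calls are made. If the first block of the output is not a $(1/K)$-path, the algorithm fails. Otherwise, Lemma 7 shows that at most $4\dim(L_i)\log_2(2b)$ of the $\tilde v_j$ are within $\sigma/4$ of $L_i$. Summing over $i$, there is an index $j$ such that $\operatorname{dist}(v_j,L_i)\ge\sigma/8$ for at least $n/2$ observations.

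The last coordinate of $g(S^{k_j})$ equals $n^{-1}\sum_i\langle v_j,\xi_i\rangle$. It is conditionally Gaussian, with standard deviation at least $\varsigma/(16b\sqrt{2n})$. Since $n\le K$, the probability that it lies within $1/K$ of the last coordinate of $S^{k_j+1}$ tends to $0$ as $K\to\infty$. A valid algorithm would succeed with probability at least $0.45$ under our random choice of $\xi$. This contradiction proves (i). ∎
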